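# Short Proofs of the Fundamental Bounds on Online Strategic Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit online binary classification of agents who can move along a manipulation graph to obtain a positive label. Ahmadi, Blum and Yang (2023) proved that a deterministic learner can achieve $O(\Delta\cdot\mathsf{OPT}+\Delta\ln|\mathcal H|)$ mistakes, where $\Delta$ is the maximum degree. They showed that the factor $\Delta$ is unavoidable, even with fractional classifiers, and that sublinear regret becomes possible if agents see the learner's random draw.

We give a short, self-contained proof of this whole result, with every bound at least as strong as the original. One pigeonhole step gives the deterministic and fractional upper bounds. One inequality replaces the ten cases of the three lower bounds. One algorithm, which learns only from the agents it rejects, replaces the three randomized algorithms. Its analysis needs no time blocks, imported regret bound or tail inequality.

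## 1 Introduction

*Strategic classification* asks how to classify people who know the rule and adapt to it (Hardt et al., 2016). A student may retake a test until the score clears an admission cutoff, without becoming better prepared. The *online* version has an added difficulty. The learner sees features only after manipulation, so it cannot always tell how another classifier would have performed.

Ahmadi, Blum and Yang (2023), henceforth ABY, studied this problem at three levels of randomization. With *deterministic* classifiers, the worst-case ratio between the mistakes of the learner and those of the best expert is of order $\Delta$. The same holds with *fractional* classifiers, whose coins are tossed after the agent moves. With *randomized algorithms*, whose coins are tossed before the agent moves, the regret is sublinear. We take their main theorem to be this three-way result, meaning every bound in their Table 1.

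Our upper bounds come from asking which experts are known to treat the current agent as the learner did. A deterministic learner can make these experts carry a $1/(\Delta+2)$ share of the weight. A randomized learner needs to identify them only when it rejects, and a rejected agent has not moved. Our lower bounds come from letting one agent imitate another.

### 1.1 Related Work

Manipulation graphs were introduced by Zhang and Conitzer (2021). The work closest to ours is ABY. We keep their biased vote, their star graph and their idea of occasionally publishing a constant classifier. Cohen et al. (2024) extend the deterministic bounds to classes of finite Littlestone dimension. Ahmadi, Yang and Zhang (2024) characterize the optimal deterministic realizable mistake bound, and use the biased vote as a subroutine in the agnostic case. These works aim at greater generality, and we know of no shorter earlier proofs of ABY's deterministic or fractional bounds.

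For randomized algorithms, Hutton, Melrod and Shao (2026) improved ABY's regret to the optimal $O(\sqrt{T\ln|\mathcal H|})$ against adaptive adversaries. Our proof reaches the same rate, and priority for it is theirs. We have not compared our derivation with their proof of that bound, and the two may overlap. The comparisons of proofs below are with ABY.

Our tools have standard origins. Inequality (1) is the potential argument of Littlestone and Warmuth (1994). Learning from only one of two outcomes is *apple tasting* (Helmbold et al., 2000), for which Alon et al. (2015) and Raman et al. (2024) analyze exponential weights with forced exploration. Our randomized update amounts to a logarithmic loss estimate, as in Audibert and Bubeck (2010). The product used to analyze it follows Neu (2015). We prove every step and use none of these results as a black box.

## 2 Model

### 2.1 Strategic Classification

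Let $\mathcal H$ be a class of $n\ge2$ classifiers $h:\mathcal X\to\{+1,-1\}$, called *experts*. In round $t=1,\dots,T$, the learner publishes a classifier $h_t$, not necessarily in $\mathcal H$. Write $P(v)$ for the probability that this classifier labels $v$ positive. An agent with true features $u_t$ and label $y_t\in\{+1,-1\}$ reports

$$v_t\in\arg\max_{v\in\mathcal X}\big[P(v)-\mathsf{Cost}(u_t,v)\big].$$

Costs are known and nonnegative, and staying put is free. Ties are broken first toward larger $P(v)$ and then toward staying put. The learner observes $(v_t,y_t)$. Its loss is $1-P(v_t)$ if $y_t=+1$, and $P(v_t)$ if $y_t=-1$.

The three models are as follows.

- **Deterministic.** $P$ takes values in $\{0,1\}$, and the adversary chooses the agent knowing $P$.
- **Fractional.** $P$ takes values in $[0,1]$, and the adversary chooses the agent knowing $P$.
- **Randomized.** The learner announces a distribution over deterministic classifiers, and the adversary chooses the agent. Then $h_t$ is drawn, and the agent responds to $h_t$.

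The adversary may always use the whole history. Let $\ell_t(h)$ be the loss that $h$ would incur if agent $t$ responded to $h$. Define

$$\mathsf{Mistake}(T)=\sum_t\ell_t(h_t),\qquad \mathsf{OPT}=\min_{h\in\mathcal H}\sum_t\ell_t(h),\qquad \mathsf{Regret}(T)=\mathsf{Mistake}(T)-\mathsf{OPT},$$

and let $h^\star$ attain the minimum. In the fractional model, $\mathsf{Mistake}(T)$ counts expected mistakes.

### 2.2 Manipulation Graph

Costs come from a graph on $\mathcal X$. In a *weighted* graph, the cost is the shortest-path distance. An *unweighted* graph has all weights equal to $1$. With *free edges*, the first hop costs nothing and a second hop is forbidden. In all three cases, put

$$N[u]=\{v:\mathsf{Cost}(u,v)\le1\},\qquad \Delta=\max_u|N[u]|-1 .$$

For unweighted graphs and free edges, $\Delta$ is the maximum degree, or the maximum out-degree if the graph is directed. For weighted graphs, it is the expanded degree that ABY call $\tilde\Delta$.

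A deterministic classifier $h$ treats an agent at $u$ in one of two ways.

- If $h$ is positive somewhere in $N[u]$, such a node has utility at least $0$, while every negative node has utility at most $0$. The agent reports a positive node of $N[u]$, and we say that $h$ **accepts** $u$.
- Otherwise, every positive node has negative utility. The agent stays at $u$, and we say that $h$ **rejects** $u$.

We write

$$A(v)=\{h\in\mathcal H:h(v)=+1\},\qquad R(u)=\{h\in\mathcal H:h\text{ rejects }u\}.$$

### 2.3 Weights

Both algorithms keep weights $w_t(h)\ge0$, starting from $w_1(h)=1$. Their total $W_t$ will always be positive. Let $p_t=w_t/W_t$, and let $\delta_t=1-W_{t+1}/W_t$ be the fraction of weight lost in round $t$, which may be negative. Since $1-\delta\le e^{-\delta}$, we have $w_{T+1}(h^\star)\le W_{T+1}\le n\,e^{-\sum_t\delta_t}$. Equivalently,

$$\sum_{t=1}^T\delta_t\ \le\ \ln n+\ln\frac1{w_{T+1}(h^\star)}. \tag{1}$$

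## 3 Overview of Results

| Model | Bound | ABY | This paper |
|---|---|---|---|
| Deterministic, realizable | upper | $(\Delta+2)\ln n$ | same (Theorem 4.2) |
| | lower | $\Delta-1$ | $\Delta$ (Theorem 4.4) |
| Deterministic, agnostic | upper | $e(\Delta+2)(\ln n+\mathsf{OPT})$ | $\frac e{e-1}(\Delta+2)(\ln n+\mathsf{OPT})$ (Theorem 4.2) |
| | lower | $\Delta\cdot\mathsf{OPT}$ | $(\Delta+1)\,\mathsf{OPT}$ (Theorem 4.4) |
| Fractional, either cost | upper | as for deterministic | as for deterministic (Section 5.2) |
| Fractional, free edges | lower | $\frac\Delta2\,\mathsf{OPT}$ | $\frac{\Delta+1}2\,\mathsf{OPT}$ (Theorem 5.1) |
| Fractional, weighted | lower | $\frac\Delta4\,\mathsf{OPT}$ | same (Theorem 5.1) |
| Randomized, oblivious | regret | $O(T^{2/3}\ln^{1/3}n)$ | $6\sqrt{T\ln n}$ (Theorem 6.1) |
| Randomized, adaptive | regret | $\tilde O(T^{3/4}\ln^{1/4}n)$ and $\tilde O(\sqrt{Tn\ln n})$ | $6\sqrt{T\ln n}$ (Theorem 6.1) |

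*Table 1: The main bounds of ABY and their counterparts here. We do not treat their side results on dense graphs, supergraphs, linear classifiers and two populations.*

**Deterministic Classifiers:** ABY analyze the realizable and agnostic algorithms separately, and split each analysis into false positives and false negatives. We derive both bounds from one covering lemma that never looks at the true label. This is where our gain is smallest. The algorithms and the underlying count are theirs, and we only shorten the analysis.

**Fractional Classifiers:** ABY's deterministic, free-edge and weighted lower bounds use three adversaries, with three, three and four cases. The last also takes a limit over edge weights. We use a single adversary and no case analysis. The losses on two suitable agents add up to at least a constant, so one of them is large.

**Randomized Algorithms:** ABY use EXP3, a block reduction to Hedge, and a second reduction to Hedge combined with the Azuma–Hoeffding inequality. We use one algorithm and substitute two expectations into (1).

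## 4 Deterministic Classifiers

### 4.1 Upper Bound: The Biased Vote

Call a set $S\subseteq\mathcal H$ *heavy* in round $t$ if $p_t(S)\ge1/(\Delta+2)$. The following is ABY's realizable algorithm when $\gamma=0$, and their agnostic algorithm when $\gamma=1/e$.

> **Algorithm 1** (parameter $\gamma$). In round $t$:
> 1. Label each node $v$ positive exactly when $A(v)$ is heavy.
> 2. Set $B_t=A(v_t)$ if the agent is accepted, and $B_t=R(v_t)$ if it is rejected.
> 3. After a mistake, multiply the weights in $B_t$ by $\gamma$.

**Lemma 4.1.** *The set $B_t$ is heavy, and all its members make the same decision on $u_t$ as $h_t$.*

*Proof.* The sets $R(u_t)$ and $A(v)$, $v\in N[u_t]$, cover $\mathcal H$. There are at most $\Delta+2$ of them, so one is heavy. If one of these $A(v)$ is heavy, the agent is accepted at some $v_t\in N[u_t]$ with $A(v_t)$ heavy, and every member of $A(v_t)$ accepts it too. Otherwise $R(u_t)$ is heavy, the agent is rejected, and $v_t=u_t$. ∎

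**Theorem 4.2.** *If $\mathsf{OPT}=0$, Algorithm 1 with $\gamma=0$ makes at most $(\Delta+2)\ln n$ mistakes. On every sequence, Algorithm 1 with $\gamma=1/e$ makes at most $\frac e{e-1}(\Delta+2)(\ln n+\mathsf{OPT})$ mistakes.*

*Proof.* By Lemma 4.1, $h^\star$ is penalized only when it errs. In both settings its weight therefore never falls below $e^{-\mathsf{OPT}}$. The lemma also gives $\delta_t\ge(1-\gamma)/(\Delta+2)$ at each mistake, and $\delta_t=0$ in other rounds. So (1) yields

$$\frac{1-\gamma}{\Delta+2}\,\mathsf{Mistake}(T)\le\ln n+\mathsf{OPT}.\qquad∎$$

### 4.2 Lower Bound

Take the star with center $x_0$ and leaves $x_1,\dots,x_\Delta$, where $\Delta\ge1$. Let one hop cost $c$. Either the edges are free and $c=0$, or they all have weight $c\in(\frac12,1]$. In both cases $N[x_0]$ is the whole star, and $N[x_i]=\{x_0,x_i\}$ for each leaf. We use $\Delta+1$ agents and $\Delta+1$ experts:

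- $a_0=(x_0,+1)$, and $h^0$ is negative everywhere;
- for $i\ge1$, $a_i=(x_i,-1)$, and $h^i$ is positive only at $x_i$.

Expert $h^i$ errs on agent $a_j$ exactly when $i=j$. Hence every sequence of $T$ such agents satisfies

$$\mathsf{OPT}\le\frac T{\Delta+1}. \tag{2}$$

The next lemma drives all three lower bounds.

**Lemma 4.3.** *Every classifier, deterministic or fractional, has loss at least $(1-c)/2$ on one of $a_0,\dots,a_\Delta$.*

*Proof.* Let $v$ be the report of $a_0$, and choose a leaf $x_i$ with $v\in\{x_0,x_i\}$. Agent $a_i$ could report $v$ at cost at most $c$, so its actual report $v'$ satisfies

$$P(v')\ \ge\ P(v')-\mathsf{Cost}(x_i,v')\ \ge\ P(v)-c .$$

The losses on $a_0$ and $a_i$ are $1-P(v)$ and $P(v')$, and their sum is at least $1-c$. ∎

Our adversary always sends an agent $a_i$ on which the current classifier has the largest loss.

**Theorem 4.4.** *On the unweighted star, every deterministic learner can be forced to make $T\ge(\Delta+1)\,\mathsf{OPT}$ mistakes. It can also be forced to make $\min\{T,\Delta\}$ mistakes on a sequence with $\mathsf{OPT}=0$.*

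*Proof.* The losses of a deterministic classifier depend on the costs only through the sets $N[u]$. These sets are the same for unit and free edges, so Lemma 4.3 applies with $c=0$. Every round thus has loss at least $\frac12$, and hence loss $1$. Now (2) gives the first claim.

After $\min\{T,\Delta\}$ rounds, (2) shows that some expert has not erred. Repeating the first agent in all later rounds keeps that expert perfect. ∎

## 5 Fractional Classifiers

### 5.1 Lower Bound

We keep the same star, experts and adversary.

**Theorem 5.1.** *Every fractional learner can be forced to have*

$$\mathsf{Mistake}(T)\ge\frac T2\ge\frac{\Delta+1}2\,\mathsf{OPT}$$

*on the star with free edges, and*

$$\mathsf{Mistake}(T)\ge\frac{\Delta\,T}{4(\Delta+1)}\ge\frac\Delta4\,\mathsf{OPT}$$

*on a weighted star whose degree and expanded degree both equal $\Delta$.*

*Proof.* Apply Lemma 4.3 in every round, with $c=0$ and $c=\frac{\Delta+2}{2\Delta+2}$ respectively, and use (2). ∎

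In particular, the regret is linear in $T$ once $\Delta\ge2$ for free edges, and once $\Delta\ge5$ for weighted graphs.

### 5.2 Upper Bound

A deterministic classifier is also a fractional one, and Section 4.1 used only the accept-or-reject description from Section 2.2. Theorem 4.2 therefore holds unchanged for free edges and for weighted graphs.

## 6 Randomized Algorithms

### 6.1 What a rejection reveals

Let $I_t(h)=1$ if $h$ rejects $u_t$, and $I_t(h)=0$ otherwise. Then $\ell_t(h)=\mathbf 1\{y_t=-1\}+y_tI_t(h)$, so

$$\mathsf{Regret}(T)=\sum_t y_tI_t(h_t)-\sum_t y_tI_t(h^\star). \tag{3}$$

Thus it suffices to keep track of rejections. When the learner rejects, it sees $v_t=u_t$ and learns exactly which experts reject too.

### 6.2 Algorithm based on rejections

The learner follows a random expert, except that it occasionally rejects everyone. It changes weights only after a rejection.

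> **Algorithm 2** (parameter $0<\eta\le\frac12$). In round $t$:
> 1. With probability $2\eta$, publish the all-negative classifier. Otherwise publish $h_t\sim p_t$.
> 2. If the agent is rejected, so that $u_t=v_t$ is known, compute
> $$q_t=p_t(R(u_t)),\qquad r_t=2\eta+(1-2\eta)q_t,$$
> and divide the weights in $R(u_t)$ by $1+\eta y_t/r_t$.

Since $r_t\ge2\eta$, the divisor lies in $[\frac12,\frac32]$.

**Theorem 6.1.** *With $\eta=\min\{\frac12,\sqrt{\ln n/T}\}$, Algorithm 2 satisfies $\mathbb E[\mathsf{Regret}(T)]\le6\sqrt{T\ln n}$ against every adaptive adversary.*

*Proof.* If $T<4\ln n$, the claim follows from $\mathsf{Regret}(T)\le T$. So assume $\eta=\sqrt{\ln n/T}$.

Define $q_t$ and $r_t$ by the same formulas in every round, whether or not the learner can compute them. Let $\mathbb E_t$ denote expectation over the draw of $h_t$, given the past and $(u_t,y_t)$. Then $\mathbb E_t[I_t(h_t)]=r_t$ and $q_t\le r_t\le q_t+2\eta$. We bound the two sides of (1) in expectation.

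*The left side.* Put $z=\eta y_t/r_t\ge-\frac12$. With probability $r_t$, a share $q_t$ of the weight is divided by $1+z$. Since $1-\frac1{1+z}=z-\frac{z^2}{1+z}\ge z-2z^2$,

$$\mathbb E_t[\delta_t]\ \ge\ r_tq_t(z-2z^2)\ =\ \eta y_tq_t-2\eta^2\frac{q_t}{r_t}\ \ge\ \eta y_tr_t-4\eta^2 . \tag{4}$$

*The right side.* For each fixed $h\in\mathcal H$,

$$\mathbb E_t\!\left[\frac{w_t(h)}{w_{t+1}(h)}\right]=\mathbb E_t\big[1+z\,I_t(h)\,I_t(h_t)\big]=1+\eta y_tI_t(h)\le e^{\eta y_tI_t(h)}.$$

So every factor of

$$Z(h)=\prod_{t=1}^T\frac{w_t(h)}{w_{t+1}(h)}\,e^{-\eta y_tI_t(h)}=\frac{e^{-\eta\sum_ty_tI_t(h)}}{w_{T+1}(h)}$$

is positive and has conditional mean at most $1$, which gives $\mathbb E[Z(h)]\le1$. The expert $h^\star$ is random, but $Z(h^\star)\le\sum_hZ(h)$ always holds. Jensen's inequality then gives $\mathbb E[\ln Z(h^\star)]\le\ln n$, that is,

$$\mathbb E\left[\ln\frac1{w_{T+1}(h^\star)}\right]\le\ln n+\eta\,\mathbb E\Big[\sum_ty_tI_t(h^\star)\Big]. \tag{5}$$

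Take expectations in (1), substitute (4) and (5), and recall that $r_t=\mathbb E_t[I_t(h_t)]$:

$$\eta\,\mathbb E\Big[\sum_ty_tI_t(h_t)\Big]-4\eta^2T\ \le\ 2\ln n+\eta\,\mathbb E\Big[\sum_ty_tI_t(h^\star)\Big].$$

By (3), $\mathbb E[\mathsf{Regret}(T)]\le 2\ln n/\eta+4\eta T=6\sqrt{T\ln n}$. ∎

**Remark 6.2.** Theorem 6.1 implies all three randomized bounds of ABY. It is directly stronger than their EXP3 bound. Since regret never exceeds $T$, it also gives $\mathbb E[\mathsf{Regret}(T)]\le6T(\ln n/T)^a$ for every $a\in[0,\frac12]$. The choices $a=\frac13$ and $a=\frac14$ give the other two. The minimum defining $\mathsf{OPT}$ is inside the expectation, as in their adaptive theorem.

### 6.3 Discussion

ABY's two reductions to Hedge learn only in rare exploration rounds, so their loss estimates have large variance. Algorithm 2 learns from every rejection. The share $q_t$ of weight that it updates never exceeds the probability $r_t$ of an update, which keeps the error in (4) at $O(\eta^2)$. Updating by division makes each reciprocal weight change linearly in the estimate. This is why Jensen's inequality suffices against an adaptive adversary.

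Revealing the draw matters for the identity $\mathbb E_t[I_t(h_t)]=r_t$, which says that a mixture rejects as often as its members do on average. Fractional classifiers lack this property. On the star with free edges, each of $h^1,\dots,h^\Delta$ accepts the agent at the center, yet their uniform fractional mixture accepts it with probability only $1/\Delta$.

## 7 Conclusion and Open Problems

The main bounds of ABY follow from the potential inequality (1), the covering argument of Lemma 4.1, the imitation argument of Lemma 4.3, and the two expectations (4) and (5).

The proofs leave a constant-factor gap in the fractional model. We do not know the best coefficient of $\Delta\cdot\mathsf{OPT}$ for free edges or for weighted graphs, or whether the two coincide.
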